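\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sech}{sech}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The sharp constant for out-of-sample extension of near-isometric embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An embedding that nearly preserves the distances in a sample must be extended before it can be applied to new inputs. Mahabadi, Makarychev, Makarychev and Razenshteyn asked how much distortion this costs when extra output coordinates are allowed. We determine the asymptotics, including the leading constant. For an embedding of distortion $1+\varepsilon$, the worst case over all dimensions is $1+(\pi^4/8+o(1))/\log^2(1/\varepsilon)$. Our upper bound has a closed form for every distortion $D$, and it improves the known bound $3D$ to $2D$.
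\end{abstract}

\section{Introduction}

Many methods in dimension reduction and manifold learning produce an embedding whose quality is guaranteed only on the sample \cite{JL,Bengio}. Defining the embedding on all other inputs is called the \emph{out-of-sample extension problem}. Some tasks, such as nearest neighbor search, only compare a new input with the sample. Others, such as distance-aware uncertainty estimation \cite{SNGP}, call for a feature map that preserves distances between arbitrary inputs.

To state the problem, let $X\subset\R^n$ have at least two points. The \emph{distortion} of an injective map $f\colon X\to\R^m$ is $\Lip(f)\Lip(f^{-1})$. Kirszbraun's theorem extends every Lipschitz map $X\to\R^m$ to $\R^n$ with the same Lipschitz constant \cite{Kirszbraun}, but the extension may collapse distances. Near-isometric extensions within $\R^m$ exist for special sets \cite{TV}, and topology rules them out in general. One therefore allows an \emph{outer extension}, that is, a map $F\colon\R^n\to\R^m\oplus\mathcal H$, with $\mathcal H$ a Hilbert space, such that
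\[
F(x)=(f(x),0)\qquad\text{for all }x\in X.
\]
Let $\Psi(D)$ be the infimum of all $K$ such that every map of distortion at most $D$, in any dimensions, has an outer extension of distortion at most $K$.

Alestalo and V\"ais\"al\"a proved $\Psi(D)\le\sqrt7D^2$ \cite{AV}, and Mahabadi, Makarychev, Makarychev and Razenshteyn improved this to $3D$ \cite{MMMR}. The latter authors also showed that $\Psi(1+\varepsilon)\ge1+\Omega(1/\log^2(1/\varepsilon))$, and matched this order for maps between subsets of the line. Their Open Problem~1 asks for the asymptotic behavior of $\Psi(1+\varepsilon)-1$, and whether it tends to zero at all. Later work treats distances to the sample only \cite{NN}, or tree targets \cite{CFST}.

We solve this problem with its leading constant:
\begin{equation}\label{eq:main}
\Psi(1+\varepsilon)=1+\frac{\pi^4}{8\log^2(1/\varepsilon)}
+O\Big(\frac1{\log^3(1/\varepsilon)}\Big).
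\end{equation}
Logarithms are natural. As in \cite{MMMR}, our extension consists of a code and a residual, built from Kirszbraun extensions of $f$ and $f^{-1}$. We couple many copies of these two maps through polynomial interpolation. The larger part of the work is to show that no other method has a better constant. For this we turn pairs of scalar functions, close on $[1,\infty)$ but far apart near $0$, into finite samples that are hard to extend. The same Blaschke product gives both bounds.

Section~\ref{sec:upper} constructs the extension, and Section~\ref{sec:lower} proves the matching lower bound. Section~\ref{sec:conclusion} describes what remains open.

\section{Extension approach}\label{sec:upper}

The function
\[
\eta(h)=\prod_{l\ge1}\tanh^2\frac{(2l-1)h}{4},\qquad h>0,
\]
increases continuously from $0$ to $1$. Throughout the paper, $D=1+\varepsilon>1$, and $h=h(D)$ is defined by
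\begin{equation}\label{eq:h}
\frac{1+\eta(h)}{1-\eta(h)}=\sqrt D.
\end{equation}

\begin{theorem}\label{thm:upper}
Every map $f\colon X\to\R^m$ of distortion at most $D$, with $X\subset\R^n$, has an outer extension $F\colon\R^n\to\R^{m+n}$ of distortion at most $\cosh h$.
\end{theorem}

We first estimate this bound.

\begin{lemma}\label{lem:h}
We have $\cosh h\le2D$. If $\varepsilon<4$, then $h\le\pi^2/(2\log(4/\varepsilon))$. As $\varepsilon\to0$,
\[
\frac{\pi^2}{2h}=\log\frac1\varepsilon+O(1).
\]
\end{lemma}

\begin{proof}
Put $q=e^{-h/2}$. Jacobi's triple product identity reads
$\sum_{l\in\mathbb Z}(\pm1)^lq^{l^2}=\prod_{l\ge1}(1-q^{2l})(1\pm q^{2l-1})^2$,
so $\eta(h)$ is the ratio of the two sums. Then \eqref{eq:h} becomes
\[
2q\sqrt D=\frac{1+2S}{S'},\quad S=\sum_{l\ge1}q^{4l^2},\quad S'=\sum_{l\ge0}q^{4l(l+1)}.
\]
Since $S'\le1+S\le2q^{-4}S$, we get $2q\sqrt D\ge1+q^4/2$. Squaring gives $2D\ge(q^{-2}+q^2)/2=\cosh h$.

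The function $w=-\log\tanh$ is convex, and $\int_0^\infty w=\pi^2/8$. The sum defining $\log(1/\eta(h))$ is $4/h$ times the midpoint rule for this integral with mesh $h/2$. It is thus at most $\pi^2/(2h)$. For small $h$, the $l$-th cell contributes $O(l^{-2})$ to the difference, because $w''(y)=O(y^{-2})$ and $w(y)=-\log y+O(1)$ near $0$. The remaining claims follow from $1/\eta(h)=(\sqrt D+1)^2/\varepsilon$.
\end{proof}

\subsection{Choosing the nodes}

Let $\tau_l=\cosh((l-\frac12)h)$. For $k\ge1$, define real polynomials $P_k,Q_k$, of degrees $k$ and $k-1$, by
\[
P_k(t^2)+tQ_k(t^2)=\prod_{l=1}^{2k}\Big(1+\frac t{\tau_l}\Big).
\]
We also set
\[
B_k(t)=\prod_{l=1}^{2k}\frac{\tau_l-t}{\tau_l+t},\qquad
\Theta_k(a)=\sum_{l=1}^{2k}\arctan\frac{\sinh a}{\tau_l},
\]
and write $B,\Theta$ for the limits as $k\to\infty$. Equioscillating products of this kind go back to Zolotarev, see \cite{Akhiezer}. For $t,a>0$, the definitions give
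\begin{gather}
\frac{tQ_k(t^2)}{P_k(t^2)}=\frac{1-B_k(t)}{1+B_k(t)},\label{eq:ratio}\\
P_k(-b)+\mathrm i\sqrt b\,Q_k(-b)\in e^{\mathrm i\Theta_k(a)}\R_{>0},\quad b=\sinh^2a.\label{eq:phase}
\end{gather}

\begin{lemma}\label{lem:B}
(a) We have $|B(t)|\le\eta(h)$ for $t\ge1$, and $(-1)^jB_k(\cosh jh)>\eta(h)$ for $0\le j\le2k$.

(b) We have $\Theta(h)=\pi/2$ and $\Theta'\ge(\pi-h)/(2h)$.
\end{lemma}

\begin{proof}
(a) The identity
$\frac{\cosh\beta-\cosh\alpha}{\cosh\beta+\cosh\alpha}=\tanh\frac{\beta-\alpha}2\tanh\frac{\beta+\alpha}2$
gives
\[
|B(\cosh\alpha)|=\prod_{l\in\mathbb Z}\Big|\tanh\frac{(l-\frac12)h-\alpha}{2}\Big|.
\]
This function of $\alpha$ is even, $h$-periodic and log-concave on $(-h/2,h/2)$. It therefore attains its maximum $\eta(h)$ at the multiples of $h$. The product $B_k(\cosh jh)$ omits factors of modulus less than one, and exactly $j$ of its factors are negative.

(b) We have $\arctan\frac{\sinh a}{\cosh\beta}=\arctan e^{\beta+a}-\arctan e^{\beta-a}$. At $a=h$ the series telescopes to $\pi-\arctan e^{-h/2}-\arctan e^{h/2}=\pi/2$. Differentiating gives $2\Theta'(a)=\sum_{l\in\mathbb Z}\sech((l-\frac12)h+a)$. This is at least $\pi/h-1$, since $\sech$ is unimodal with integral $\pi$ and maximum $1$.
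\end{proof}

\subsection{Controlling the distortion}

Fix $k$, and put $s_j=\cosh^2(jh)$ for $0\le j\le2k$, so that $s_0=1$. Let $\Lambda(s)=\prod_{j=0}^{2k}(1-s/s_j)$. The sign of $\Lambda'(s_j)$ is $(-1)^{j+1}$. The next lemma converts one-sided bounds at the nodes into a two-sided bound. Related partial fraction arguments occur in the interpolation theory of Hilbert spaces \cite{Ameur}.

\begin{lemma}\label{lem:alt}
Let $U,V$ be vector-valued polynomials of degree at most $k$, and let $N(s)=\|U(s)\|^2-s\|V(s)\|^2$. If $(-1)^jN(s_j)\ge0$ for all $j$, then for every $b>0$,
\[
\frac{\|U(0)\|^2}{1+b}\le\frac{\|U(-b)\|^2+b\|V(-b)\|^2}{\Lambda(-b)}\le\|U(0)\|^2.
\]
\end{lemma}

\begin{proof}
The rational function $N(s)/(s\Lambda(s))$ vanishes at infinity. Its partial fraction expansion, evaluated at $s=-b$, yields
\[
\frac{N(-b)}{\Lambda(-b)}=\|U(0)\|^2-\sum_j\frac{b\,d_j}{s_j+b},\quad
d_j=\frac{-N(s_j)}{s_j\Lambda'(s_j)}\ge0.
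\]
This proves the upper bound. The left side is nonnegative for all $b>0$, so letting $b\to\infty$ shows that $\sum_jd_j\le\|U(0)\|^2$. The lower bound now follows from $s_j\ge1$.
\end{proof}

\subsection{Coupling the encoder and the decoder}

Rescale $f$ so that both $f$ and $f^{-1}$ are $\sqrt D$-Lipschitz. Kirszbraun's theorem extends them to a $\sqrt D$-Lipschitz encoder $\mathcal E\colon\R^n\to\R^m$ and decoder $\mathcal G\colon\R^m\to\R^n$. Write $p_j=P_k(s_j)>0$ and $q_j=Q_k(s_j)>0$.

\begin{lemma}\label{lem:fixed}
For every $x\in\R^n$, there is a unique pair of polynomials $U=U_x$ and $V=V_x$ of degree at most $k$, with values in $\R^n$ and $\R^m$, such that $U(0)=x$ and
\begin{align}
V(s_j)&=q_j\,\mathcal E(U(s_j)/p_j)&&\text{for even }j,\label{eq:even}\\
U(s_j)&=p_j\,\mathcal G(V(s_j)/q_j)&&\text{for odd }j.\label{eq:odd}
\end{align}
For all $x,x'$, the pair $(U_x-U_{x'},V_x-V_{x'})$ satisfies the hypothesis of Lemma~\ref{lem:alt}.
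\end{lemma}

\begin{proof}
By \eqref{eq:h}, \eqref{eq:ratio} and Lemma~\ref{lem:B}, the number $\sqrt{s_j}\,q_j/p_j$ is less than $D^{-1/2}$ for even $j$, and greater than $D^{1/2}$ for odd $j$. So there is $\kappa<1$ such that differences of solutions of \eqref{eq:even} and of \eqref{eq:odd} satisfy, respectively,
\begin{align*}
\|\Delta V(s_j)\|^2&\le\kappa\|\Delta U(s_j)\|^2/s_j&&\text{for even }j,\\
\|\Delta U(s_j)\|^2/s_j&\le\kappa\|\Delta V(s_j)\|^2&&\text{for odd }j.
\end{align*}
This proves the last claim.

Put $w_j=1/|\Lambda'(s_j)|$. For a real polynomial $R$ of degree at most $2k$, Lagrange interpolation shows that $\sum_j(-1)^jw_jR(s_j)$ is a positive multiple of the coefficient of $s^{2k}$. The sum is thus nonnegative for $R=\|\Delta V\|^2$. It vanishes for $R=\|\Delta U\|^2/s$ when $\Delta U(0)=0$.

Given $U$ with $U(0)=x$, the $k+1$ equations \eqref{eq:even} determine $V$. The $k$ equations \eqref{eq:odd} then determine a new polynomial $\tilde U$ with $\tilde U(0)=x$. For two choices of $U$, omitting the arguments $s_j$, we obtain
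\begin{align*}
\sum_{\rm even}\frac{w_j}{s_j}\|\Delta\tilde U\|^2
&=\sum_{\rm odd}\frac{w_j}{s_j}\|\Delta\tilde U\|^2
\le\kappa\sum_{\rm odd}w_j\|\Delta V\|^2\\
&\le\kappa\sum_{\rm even}w_j\|\Delta V\|^2
\le\kappa^2\sum_{\rm even}\frac{w_j}{s_j}\|\Delta U\|^2.
\end{align*}
Hence $U\mapsto\tilde U$ is a strict contraction and has a unique fixed point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The function $\Theta_k$ increases from $0$ to $k\pi$. Define $a_k$ by $\Theta_k(a_k)=\pi/2$, and let $b=\sinh^2a_k$. By \eqref{eq:phase}, $P_k(-b)=0$ and $Q_k(-b)>0$. Set
\[
F_k(x)=\frac1{Q_k(-b)}\Big(V_x(-b),\ \frac{U_x(-b)}{\sqrt b}\Big).
\]
For $x\in X$, the pair $U=P_k\,x$, $V=Q_k\,f(x)$ solves the system in Lemma~\ref{lem:fixed}, so $F_k(x)=(f(x),0)$. By Lemma~\ref{lem:alt}, the distortion of $F_k$ is at most $\sqrt{1+b}=\cosh a_k$.

Lemma~\ref{lem:B} shows that $a_k$ decreases to $h$. The maps $F_k$ agree on $X$, and their Lipschitz constants lie between $\Lip(f)$ and $\Lip(f)\cosh a_1$. By the Arzel\`a--Ascoli theorem, a subsequence converges to an outer extension of distortion at most $\cosh h$.
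\end{proof}

\begin{remark}
Sample distortions $1.01$ and $1.0001$ give global distortions below $1.36$ and $1.12$, in any dimension. One can also take $f$ to be a Johnson--Lindenstrauss map \cite{JL}. For any finite sample and $0<\xi<1$, this gives a map on all of $\R^n$ with distortion at most $1+\xi$, under which the sample occupies only $O(e^{\pi^2/\sqrt{2\xi}}\log|X|)$ coordinates.
\end{remark}

\section{Optimality results}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that $\Psi(1+\varepsilon)\ge\cosh(h-Ch^2)$ for all sufficiently small $\varepsilon$.
\end{theorem}

The two theorems give $\Psi(1+\varepsilon)=1+h^2/2+O(h^3)$, which is \eqref{eq:main} by Lemma~\ref{lem:h}.

Let $\mathcal P$ be the class of functions
\begin{equation}\label{eq:P}
\phi(s)=\alpha+\beta s+\sum_r\frac{c_r\,s}{s+r},\qquad\alpha,\beta,c_r\ge0,
\end{equation}
where $r$ ranges over a finite subset of $(0,\infty)$. Call a pair $\phi,\psi\in\mathcal P$ \emph{admissible} if, for some $c_0>0$ and all $s\ge1$,
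\begin{equation}\label{eq:adm}
\min\{D\phi(s)-\psi(s),\ D\psi(s)-\phi(s)\}\ge c_0s.
\end{equation}
We show that any extension theorem forces an inequality for such pairs at points outside $[1,\infty)$.

\begin{proposition}\label{prop:transfer}
Let $K>\Psi(D)$ and $\delta=1-K^{-2}$. Every admissible pair satisfies
\[
\psi(0)\le K^2D\,\phi(\delta).
\]
\end{proposition}

The proof builds two embeddings of one graph. Their distances along long paths are governed by $\phi$ and $\psi$ on $[1,\infty)$, while their local geometry is governed by $\phi(\delta)$ and $\psi(0)$. Functions of the form \eqref{eq:P} play a similar role as effective conductivities of two-phase composites \cite{Milton}.

\subsection{Building embeddings of a free group}

Let $\Gamma$ be the free group on $g_1,g_1',\dots,g_M,g_M'$. A \emph{field} on $\Gamma$, or on a quotient of $\Gamma$, is a map $x$ into a real Hilbert space whose distances are invariant under left translation. We write $d_x(\gamma)=\|x(\gamma)-x(1)\|^2$.

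The \emph{triple} $c=(\gamma,i)$ has center $\gamma$ and tips $\gamma g_i$, $\gamma g_i'$. Define
\begin{align*}
\nabla_cx&=\tfrac12\big(x(\gamma g_i)-x(\gamma g_i')\big),\\
\partial_cx&=\tfrac12\big(x(\gamma g_i)+x(\gamma g_i')\big)-x(\gamma),\\
J_ix(\gamma)&=\tfrac12\partial_{(\gamma g_i^{-1},i)}x+\tfrac12\partial_{(\gamma g_i'^{-1},i)}x-\partial_{(\gamma,i)}x,
\end{align*}
and $J=\sum_{i=1}^MJ_i$. On a finite quotient, summation by parts gives, for arbitrary maps $y,w$,
\begin{equation}\label{eq:parts}
\sum_c\langle\partial_cy,\partial_cw\rangle=\sum_\gamma\langle Jy(\gamma),w(\gamma)\rangle.
\end{equation}

\begin{lemma}\label{lem:fields}
Let $\phi,\psi$ be admissible and $\delta,\zeta>0$. There are constants $A>0$ and $H\ge\psi(0)$ such that, for every $M$, there are fields $x,y$ on $\Gamma$ with
\begin{gather}
d_y\le Dd_x+A,\qquad d_x\le Dd_y+A,\label{eq:coarse}\\
\|\partial_cx\|^2+\delta\|\nabla_cx\|^2\le\phi(\delta)+\zeta,\label{eq:localx}\\
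\|\partial_cy\|^2=H,\qquad\|Jy(\gamma)\|^2\le4MH,\label{eq:localy}
\end{gather}
for all triples $c$ and all $\gamma$.
\end{lemma}

\begin{proof}
The triples partition the edges of the Cayley tree into paths of length two. Hence the incidence graph of elements and triples is a tree, and two elements are joined by a unique chain of distinct triples. Each step of the chain goes from a center to a tip (\emph{out}), from a tip to a center (\emph{in}), or between two tips (\emph{across}).

Let $\Sigma$ be the compact space of infinite sequences $\omega$ of these three letters, with shift $T$. Put $\chi_j=0$ if $\omega_j$ is \emph{across}, and $\chi_j=1$ otherwise. A continuous function $v$ on $\Sigma$ is a \emph{rate} of a field if the squared distance between the ends of every chain $\omega_1\cdots\omega_\ell$ equals
\begin{equation}\label{eq:rate}
\sum_{j=0}^{\ell-1}v(T^j\omega)+O(1).
\end{equation}
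The error must be uniform in $M$, in the chain, and in its continuation $\omega$.

Let $\mu$ be a $T$-invariant probability measure. By Birkhoff's ergodic theorem, the averages of $\chi_1,\chi_2,\dots$ converge $\mu$-almost everywhere. The limit $p=p(\omega)$ is the conditional expectation of $\chi_1$ given the invariant sets. Put $s=(4-3p)/p\in[1,\infty]$. Expressions such as $p\,\phi(s)$ are defined at $p=0$ by continuity.

\smallskip
\emph{Step 1: the functions $1$ and $s$.}
Take orthonormal vectors $e_c$ indexed by the triples. Placing both tips of $c$ at the center plus $e_c$ defines a field with $\partial_c=e_c$ and $\nabla_c=0$. Its rate is $\chi_1$, with integral $\int p\,d\mu$.

Placing the tips at the center plus and minus $e_c$ defines a field with $\partial_c=0$ and $\nabla_c=e_c$. Its rate is $4-3\chi_1$, with integral $\int ps\,d\mu$.

\smallskip
\emph{Step 2: the function $s/(s+r)$.}
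Fix $r>0$, and let $\theta>0$ be small. On a triple $c$ with center $\gamma$, take independent standard Gaussians $Z_\gamma,G,G'$. Set
\[
Z_c=e^{-r\theta}Z_\gamma+\sqrt{1-e^{-2r\theta}}\,G,
\]
and give the two tips the values
\[
e^{-\theta}Z_c\pm\sqrt{1-e^{-2\theta}}\,G'.
\]
All these variables are standard Gaussian. We glue the laws along the incidence tree, so that the branches at each element $\gamma$ are independent given $Z_\gamma$. This defines a left-invariant Gaussian process.

Define $W$ by $W(1)=0$ and by giving both tips of $c$ the value $W(\gamma)+Z_c-Z_\gamma$. For $z\in\R$, consider the field with values in $L^2$ given by
\begin{equation}\label{eq:field}
\gamma\longmapsto\frac{W(\gamma)-zZ_\gamma}{\sqrt{2r\theta}}.
\end{equation}

Along a chain, let $Z_0,Z_1,\dots$ be the values of $Z$ at its elements, and let $\Delta_j$ be the $j$-th increment of $W$. Then $\E Z_{j-1}Z_j=e^{-t_j}$. Here $t_j=(r+1)\theta$ if $\chi_j=1$, and $t_j=-\log(2e^{-2\theta}-1)=4\theta+O(\theta^2)$ otherwise. In particular, $t_j\ge\theta$. For each of the three letters,
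\begin{align*}
\E\Delta_j^2&=\chi_j\,(2r\theta+O(\theta^2)),\\
\E\Delta_jZ_j&=\chi_j\,(r\theta+O(\theta^2)),\\
\E\Delta_jZ_{j-1}&=\chi_j\,(-r\theta+O(\theta^2)).
\end{align*}
The Gaussian Markov property gives, for $j<l$,
\[
\E\Delta_j\Delta_l=(\E\Delta_jZ_j)\,e^{-t_{j+1}-\dots-t_{l-1}}\,(\E\Delta_lZ_{l-1}).
\]
These covariances, and those between the increments and the $Z_l$, decay geometrically. It follows that \eqref{eq:field} has the rate
\[
v_\theta(\omega)=\frac1{2r\theta}\Big(\E\Delta_1^2+2\sum_{l\ge2}\E\Delta_1\Delta_l\Big).
\]
The error in \eqref{eq:rate} depends only on $r,\theta,z$. The rate does not depend on $z$, and it is bounded uniformly in $\theta$.

Whenever $p(\omega)$ exists, we have, as $\theta\to0$,
\[
\theta\sum_{l\ge2}\chi_l\,e^{-t_2-\dots-t_{l-1}}\longrightarrow\frac{p}{pr+4-3p}.
\]
Indeed, the terms with $l>u/\theta$ contribute $O(e^{-u})$. For fixed $u$ and $l\le u/\theta$, the exponent is $-\theta l(pr+4-3p)+o(1)$ uniformly, and summation by parts replaces $\chi_l$ by its mean $p$. Thus $v_\theta\to\chi_1(1-r/(s+r))$, and dominated convergence gives
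\begin{equation}\label{eq:limit}
\int v_\theta\,d\mu\longrightarrow\int p\,\frac{s}{s+r}\,d\mu.
\end{equation}

\smallskip
\emph{Step 3: choosing $z$.}
On a triple with center $\gamma$, we have $\partial_cW=Z_c-Z_\gamma$, $\partial_cZ=e^{-\theta}Z_c-Z_\gamma$, $\nabla_cW=0$ and $\|\nabla_cZ\|^2=1-e^{-2\theta}$. For the field \eqref{eq:field} with fixed $z$, the left side of \eqref{eq:localx} therefore tends to $(1-z)^2+\delta z^2/r$ as $\theta\to0$. When building $x$ we take $z=r/(r+\delta)$, and this limit becomes $\delta/(\delta+r)$.

When building $y$, we choose $z$ so that $\partial_cW-z\partial_cZ$ is orthogonal to $\partial_cZ$. For this field $y$, left invariance gives
\[
\E\big[J_iy(\gamma)\,Z_\gamma\big]=\E\big[\partial_cy\;\partial_cZ\big]=0.
\]
The variables $J_iy(\gamma)$, $1\le i\le M$, are independent given $Z_\gamma$ and uncorrelated with $Z_\gamma$. They are thus mutually orthogonal. The two fields of Step~1 have this property as well, and orthogonal sums preserve it. It implies
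\begin{equation}\label{eq:force}
\|Jy(\gamma)\|^2\le4M\|\partial_cy\|^2.
\end{equation}

Let $x_\theta$ be the orthogonal sum of the fields above, weighted by the square roots of the coefficients of $\phi$ in \eqref{eq:P}. Define $y_\theta$ from $\psi$ in the same way. There is $\theta_0>0$ such that $x_\theta$ satisfies \eqref{eq:localx} for all $\theta<\theta_0$. The field $y_\theta$ satisfies \eqref{eq:force}. The number $\|\partial_cy_\theta\|^2$ is independent of $c$ and $M$, and it is at least $\psi(0)$ because of the first field of Step~1. By Step~1 and \eqref{eq:limit}, the rates $v_\theta^x,v_\theta^y$ of $x_\theta,y_\theta$ satisfy
\begin{equation}\label{eq:rates}
\begin{split}
\int v^x_\theta\,d\mu&\longrightarrow\int p\,\phi(s)\,d\mu,\\
\int v^y_\theta\,d\mu&\longrightarrow\int p\,\psi(s)\,d\mu.
\end{split}
\end{equation}

\smallskip
\emph{Step 4: mixing scales.}
The convergence in \eqref{eq:rates} need not be uniform in $\mu$, so we use several values of $\theta$ at once. Let $\mathcal M$ be the set of pairs $(\mu_1,\mu_2)$ of nonnegative invariant measures whose masses add up to one. It is convex and weak$^*$ compact. For a finitely supported probability vector $\lambda$ on $(0,\theta_0)$, set
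\[
u_1=\sum_\theta\lambda_\theta(Dv^x_\theta-v^y_\theta),\quad
u_2=\sum_\theta\lambda_\theta(Dv^y_\theta-v^x_\theta).
\]
The payoff $\int u_1\,d\mu_1+\int u_2\,d\mu_2$ is affine in both arguments and continuous on $\mathcal M$. By \eqref{eq:adm}, \eqref{eq:rates} and $ps\ge1$, its supremum over $\lambda$ is at least $c_0$ at every point of $\mathcal M$. The minimax theorem \cite{Fan} allows us to exchange $\min_{\mathcal M}$ and $\sup_\lambda$. So for one $\lambda$, both $u_1$ and $u_2$ have integral at least $c_0/2$ against every invariant probability measure.

For this $\lambda$, the sums $\sum_{j<\ell}u_i(T^j\omega)$ are bounded below uniformly in $\ell$ and $\omega$. Otherwise there would be arbitrarily long orbit segments with negative sums. Their empirical measures would accumulate at an invariant probability measure $\mu$ with $\int u_i\,d\mu\le0$.

Finally, let $x=\bigoplus_\theta\sqrt{\lambda_\theta}\,x_\theta$ and $y=\bigoplus_\theta\sqrt{\lambda_\theta}\,y_\theta$. Then \eqref{eq:rate} gives \eqref{eq:coarse}, and Step~3 gives \eqref{eq:localx} and \eqref{eq:localy}. None of $\lambda,A,H$ depends on $M$.
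\end{proof}

\subsection{Passing to a finite sample}

To use \eqref{eq:parts}, we need a finite group on which \eqref{eq:coarse} still holds at every element. We combine the approximation of representations of free groups by finite ones, due to Lubotzky and Shalom \cite{LS}, with the homology covers used by Arzhantseva, Guentner and \v Spakula \cite{AGS}. Both arguments are included. We also use Schoenberg's theorem that $\exp(-t\|u-v\|^2)$ is a positive definite kernel on Hilbert space for $t>0$ \cite{Schoenberg}. Word length is denoted by $|\gamma|$.

\begin{lemma}\label{lem:finite}
Let $x,y$ be fields on $\Gamma$ that satisfy \eqref{eq:coarse}, and let $\zeta>0$. There are a finite quotient $\bar\Gamma$ and fields $\bar x,\bar y$ on it that satisfy \eqref{eq:coarse} with $A+1$ in place of $A$, and such that
\[
|d_{\bar x}(\bar\gamma)-d_x(\gamma)|\le\zeta,\qquad|d_{\bar y}(\bar\gamma)-d_y(\gamma)|\le\zeta
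\]
whenever $\bar\gamma$ is the image of a word $\gamma$ with $|\gamma|\le4$.
\end{lemma}

\begin{proof}
\emph{Step 1: finite approximation.}
Let $\kappa$ be a real positive definite function on $\Gamma$ with $\kappa(1)=1$, and let $\nu\ge1$. We claim that on $\{|\gamma|\le\nu\}$ it can be approximated arbitrarily well by functions of the same kind that factor through finite quotients.

Write $\kappa(\gamma)=\langle O_\gamma v,v\rangle$ for an orthogonal representation $O$. Let $E$ be a finite-dimensional space containing all $O_\gamma v$ with $|\gamma|\le\nu$. Enlarging the representation if needed, we assume $\dim E\ge2$. For each generator $g$, extend the restriction of $O_g$ to $E\cap O_g^{-1}E$ to an orthogonal map of $E$. Since $\Gamma$ is free, we obtain a representation $O'$ on $E$. By induction, $O'_\gamma v=O_\gamma v$ for $|\gamma|\le\nu$.

Partition the unit sphere of $E$ into $N$ cells of equal measure and diameter at most $\xi$, and choose a point $z_j$ in cell $j$. The measures of the intersections of $O'_g(\text{cell }j)$ with cell $j'$ form a multiple of a doubly stochastic matrix. Its support therefore contains a permutation $\sigma_g$, as in \cite{Lax}. These permutations define an action of $\Gamma$ with $\|z_{\sigma_\gamma(j)}-O'_\gamma z_j\|\le2\xi|\gamma|$. The function
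\[
\gamma\longmapsto\frac{\dim E}{N}\sum_{j=1}^N\langle v,z_j\rangle\langle v,z_{\sigma_\gamma(j)}\rangle
\]
is positive definite and factors through a finite group. It tends to $\langle O'_\gamma v,v\rangle$ as $\xi\to0$. Dividing by its value at $1$ proves the claim.

\smallskip
\emph{Step 2: truncation.}
For $R>0$, the functions $\kappa_x=e^{-d_x/R}$ and $\kappa_y=e^{-d_y/R}$ are positive definite. The function $t\mapsto R(1-e^{-t/R})$ on $[0,\infty)$ is increasing, concave and $1$-Lipschitz, and it vanishes at $0$. Hence $R(1-\kappa_x)$ and $R(1-\kappa_y)$ satisfy \eqref{eq:coarse}. Taking convex combinations with the pair $(R,R)$ shows that so do
\begin{equation}\label{eq:damped}
R(1-w\kappa_x(\gamma))\quad\text{and}\quad R(1-w\kappa_y(\gamma))
\end{equation}
for every $w\in[0,1]$.

Choose $R$ large, and then $\rho<1$ close to $1$, so that the numbers \eqref{eq:damped} are within $\zeta/2$ of $d_x(\gamma)$ and $d_y(\gamma)$ when $|\gamma|\le4$ and $\rho^4\le w\le1$. Choose $\nu\ge4$ with $(1+D)R\rho^\nu\le1$.

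Step~1 gives a finite quotient $\Gamma_1$ and normalized positive definite functions $\bar\kappa_x,\bar\kappa_y$ on it, which approximate $\kappa_x,\kappa_y$ for $|\gamma|\le\nu$ within $R^{-1}\min\{\zeta/2,1/(1+D)\}$. Free groups are residually finite. After refining $\Gamma_1$, we may thus assume that its Cayley graph has no cycle of length at most $\nu$.

\smallskip
\emph{Step 3: suppressing long words.}
A word $\gamma$ traces a path from $1$ to its image $\gamma_1$ in this graph. Let $e(\gamma)$ be the set of edges traversed an odd number of times. Then $\gamma\mapsto(e(\gamma),\gamma_1)$ is a homomorphism into the finite group $(\mathbb Z/2)^{\rm edges}\rtimes\Gamma_1$. Let $\bar\Gamma$ be its image. Hamming distance is a squared Euclidean distance, so $\rho^{|e|}$ is positive definite on $\bar\Gamma$. Therefore
\[
d_{\bar x}=R(1-\rho^{|e|}\bar\kappa_x),\qquad d_{\bar y}=R(1-\rho^{|e|}\bar\kappa_y)
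\]
are the squared distance functions of two fields. They have the required accuracy on words of length at most $4$.

It remains to check \eqref{eq:coarse}, with $A+1$, at an element $(e,\gamma_1)$. If $|e|>\nu$, both values are within $R\rho^\nu$ of $R$, which suffices. If $|e|\le\nu$, then $e$ is a forest. Its vertices of odd degree are $1$ and $\gamma_1$, or there are none if $\gamma_1=1$. So $e$ is a possibly empty path from $1$ to $\gamma_1$, and it spells a word $\gamma$ of length at most $\nu$. The two values are then within $1/(1+D)$ of \eqref{eq:damped} for this word and $w=\rho^{|e|}$, which again suffices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Fix $0<\zeta<1$, and take $A,H$ from Lemma~\ref{lem:fields}. The squared norms in \eqref{eq:localx} and \eqref{eq:localy} are fixed linear combinations of the values of $d_x,d_y$ on words of length at most $4$. For each $M$, we apply Lemma~\ref{lem:finite} with sufficiently high accuracy. We get a finite group $\bar\Gamma$ and finite-dimensional fields, again called $x,y$. They satisfy \eqref{eq:coarse} with $A+1$, and they satisfy \eqref{eq:localx} and \eqref{eq:localy} up to an additive error $\zeta$.

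Define $\sigma>0$ by $2\sigma^2(D-1)=A+1$. Let $(e_\gamma)$ be the standard basis of $\R^{\bar\Gamma}$. The sample and its embedding are
\[
X=\{x(\gamma)\oplus\sigma e_\gamma\},\qquad f(x(\gamma)\oplus\sigma e_\gamma)=y(\gamma)\oplus\sigma e_\gamma.
\]
Squared distances between distinct points are $d_x+2\sigma^2$ before the embedding and $d_y+2\sigma^2$ after it. Their ratio lies in $[1/D,D]$, so $f$ has distortion at most $D$.

Let $F$ be an outer extension of distortion at most $K$, and put $L=\Lip(F)$. Then $F$ multiplies every distance by at least $L/K$, and in particular $L\le K\sqrt D$. Set $Y(\gamma)=F(x(\gamma)\oplus0)$. For a triple $c=(\gamma,i)$, the parallelogram law gives
\begin{align*}
\|\partial_cY\|^2&=\tfrac12\|Y(\gamma g_i)-Y(\gamma)\|^2\\
&\qquad+\tfrac12\|Y(\gamma g'_i)-Y(\gamma)\|^2-\|\nabla_cY\|^2\\
&\le L^2\big(\|\partial_cx\|^2+(1-K^{-2})\|\nabla_cx\|^2\big)\\
&\le K^2D\,(\phi(\delta)+2\zeta).
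\end{align*}

For a lower bound, pad $y$ with zeros and let $w=Y-y$. Comparison with the sample point $x(\gamma)\oplus\sigma e_\gamma$ shows that $\|w(\gamma)\|\le(K\sqrt D+1)\sigma$. Moreover,
\[
\|\partial_cY\|^2\ge\|\partial_cy\|^2+2\langle\partial_cy,\partial_cw\rangle.
\]
We average over the $M|\bar\Gamma|$ triples and use \eqref{eq:parts}. The average of $\|\partial_cY\|^2$ is at least
\[
H-\zeta-2(K\sqrt D+1)\,\sigma\,\frac{\sqrt{4MH+1}}{M}.
\]
Since $\sigma$ and $H\ge\psi(0)$ do not depend on $M$, letting $M\to\infty$ and then $\zeta\to0$ proves the proposition.
\end{proof}

\subsection{Matching the constant}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $K=\cosh a>\Psi(D)$ with $0<a<h$. It suffices to show that $h-a\le Ch^2$. Put $\delta=1-K^{-2}$ and
\[
u=u(s)=K^2(s-\delta),
\]
so that $u(0)=-\sinh^2a$, $u(\delta)=0$ and $u(1)=1$. By Lemma~\ref{lem:B}, $0<\Theta_k(a)<\Theta(a)<\pi/2$. With $c_*=\sinh a\,\tan\Theta(a)$, define
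\[
\phi_k(s)=c_*+\frac{uQ_k(u)}{P_k(u)},\qquad\psi_k(s)=c_*+\frac{P_k(u)}{Q_k(u)}.
\]

We first check that $\phi_k,\psi_k\in\mathcal P$. At $u=-\sinh^2\alpha$, formula \eqref{eq:phase} gives
\begin{equation}\label{eq:negative}
\begin{split}
\phi_k&=c_*-\sinh\alpha\,\tan\Theta_k(\alpha),\\
\psi_k&=c_*+\sinh\alpha\,\cot\Theta_k(\alpha).
\end{split}
\end{equation}
Since $\Theta_k$ increases from $0$ to $k\pi$, this exhibits all $k$ zeros of $P_k$ and all $k-1$ zeros of $Q_k$. They are simple and have $\alpha>a$, that is, $s<0$. Both functions tend to $-\infty$ as $s$ decreases to a pole, so all residues are negative. Both are positive and $O(s)$ for large $s$, and both are nonnegative at $s=0$ by \eqref{eq:negative}. Their partial fraction expansions thus have the form \eqref{eq:P}.

Next let $s\ge1$ and $t=\sqrt u\ge1$. By \eqref{eq:ratio}, the two functions converge locally uniformly to
\[
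\phi(s)=c_*+t\,\frac{1-B(t)}{1+B(t)},\qquad\psi(s)=c_*+t\,\frac{1+B(t)}{1-B(t)}.
\]
Lemma~\ref{lem:B} and \eqref{eq:h} show that $1/D\le\psi/\phi\le D$, and that both limits are $O(\sqrt s)$. The functions $\phi_k(s)/s$ and $\psi_k(s)/s$ are nonnegative and nonincreasing, and their limits vanish at infinity. They therefore converge uniformly on $[1,\infty)$. Consequently, for every $\zeta>0$, the pair $\phi_k+\zeta s$, $\psi_k+\zeta s$ is admissible for large $k$.

We apply Proposition~\ref{prop:transfer} to this pair, let $k\to\infty$, and then let $\zeta\to0$. Since $\phi_k(\delta)=c_*$, we obtain
\[
c_*+\sinh a\,\cot\Theta(a)\le K^2D\,c_*,
\]
which says that $\cot^2\Theta(a)\le K^2D-1$. By Lemma~\ref{lem:B},
\begin{align*}
(h-a)\frac{\pi-h}{2h}&\le\frac\pi2-\Theta(a)\le\cot\Theta(a)\\
&\le\sqrt{D\cosh^2h-1}.
\end{align*}
Lemma~\ref{lem:h} gives $D-1=O(h^2)$, so the last expression is $O(h)$. Hence $h-a=O(h^2)$, as required.
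\end{proof}

\begin{remark}\label{rem:large}
For large $D$, the factor $2$ in Lemma~\ref{lem:h} cannot be replaced in a bound for $\Psi$ by anything below $\pi/2$. Let $f$ send $(\pm1,0)$ to $\pm1$ and $(0,\sqrt{D^2-1})$ to $0$. Its distortion is $D$. Suppose that an outer extension multiplies all distances by factors in $[L/K,L]$. The image of the segment from $(-1,0)$ to $(1,0)$ joins antipodal points and stays at distance at least $(L/K)\sqrt{D^2-1}$ from the origin. Its length is at most $2L$, so $K\ge\frac\pi2\sqrt{D^2-1}$.
\end{remark}

\section{Conclusion and discussion}\label{sec:conclusion}

We determined the worst-case cost of extending a near-isometric embedding to all inputs, including the constant $\pi^4/8$. The constant is approached by fixed points of linearly coupled encoders and decoders, using $n$ extra coordinates. No other construction improves it, even with infinitely many extra coordinates.

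Two questions remain. The value of $\Psi(D)$ at a fixed $D$ is unknown, and for large $D$ our results place $\Psi(D)/D$ only between $\pi/2-o(1)$ and $2$. Also, the hard samples are finite, but their construction uses compactness and gives no explicit bound on their size or dimension. It would be useful to know how large a sample must be before the constant $\pi^4/8$ appears.

\begin{thebibliography}{99}

\bibitem{Akhiezer} N.~I. Akhiezer. \emph{Elements of the Theory of Elliptic Functions}. American Mathematical Society, 1990.

\bibitem{AV} P.~Alestalo and J.~V\"ais\"al\"a. Uniform domains of higher order III. \emph{Ann. Acad. Sci. Fenn. Math.}, 22, 1997.

\bibitem{Ameur} Y.~Ameur. The Calder\'on problem for Hilbert couples. \emph{Ark. Mat.}, 41, 2003.

\bibitem{AGS} G.~Arzhantseva, E.~Guentner, and J.~\v Spakula. Coarse non-amenability and coarse embeddings. \emph{Geom. Funct. Anal.}, 22, 2012.

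\bibitem{Bengio} Y.~Bengio, J.-F. Paiement, P.~Vincent, O.~Delalleau, N.~Le~Roux, and M.~Ouimet. Out-of-sample extensions for LLE, Isomap, MDS, eigenmaps, and spectral clustering. In \emph{NIPS}, 2003.

\bibitem{CFST} S.~Chawla, A.~Filtser, K.~Sheridan, and Y.~Trachtenberg. Bi-Lipschitz extensions and outlier embeddings into trees. arXiv:2601.15470, 2026.

\bibitem{Fan} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39, 1953.

\bibitem{JL} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26, 1984.

\bibitem{Kirszbraun} M.~D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.}, 22, 1934.

\bibitem{Lax} P.~D. Lax. Approximation of measure preserving transformations. \emph{Comm. Pure Appl. Math.}, 24, 1971.

\bibitem{SNGP} J.~Z. Liu, Z.~Lin, S.~Padhy, D.~Tran, T.~Bedrax-Weiss, and B.~Lakshminarayanan. Simple and principled uncertainty estimation with deterministic deep learning via distance awareness. In \emph{NeurIPS}, 2020.

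\bibitem{LS} A.~Lubotzky and Y.~Shalom. Finite representations in the unitary dual and Ramanujan groups. \emph{Contemp. Math.}, 347, 2004.

\bibitem{MMMR} S.~Mahabadi, K.~Makarychev, Y.~Makarychev, and I.~Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. In \emph{STOC}, 2018. Full version: arXiv:1811.03591.

\bibitem{Milton} G.~W. Milton. \emph{The Theory of Composites}. Cambridge University Press, 2002.

\bibitem{NN} S.~Narayanan and J.~Nelson. Optimal terminal dimensionality reduction in Euclidean space. In \emph{STOC}, 2019.

\bibitem{Schoenberg} I.~J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 44, 1938.

\bibitem{TV} P.~Tukia and J.~V\"ais\"al\"a. Extension of embeddings close to isometries or similarities. \emph{Ann. Acad. Sci. Fenn. Ser. A I Math.}, 9, 1984.

\end{thebibliography}

\end{document}
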